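# A (2+ε)-Approximation for Augmenting Planar Metric Graphs to Minimize the Radius

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how well the radius of a planar metric graph can be minimized by adding $k$ edges, which need not preserve planarity. The best previous ratio is 3, the same as for general graphs. For every fixed $\varepsilon>0$ we give a polynomial-time $(2+\varepsilon)$-approximation algorithm that never adds more than $k$ edges. It works for every metric, and for every class of graphs that excludes a fixed apex graph as a minor. We also show that, for general metrics, ratio $2-\varepsilon$ is NP-hard on planar graphs of maximum degree 4.

The algorithm rests on a form of Baker's shifting technique that stays within the budget and does not need symmetric distances. On planar digraphs it gives ratio $2+\varepsilon$ in quasi-polynomial time, both for radius augmentation and for asymmetric $k$-center.

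**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** graph augmentation, radius, planar graph, shifting technique, asymmetric $k$-center

## 1 Introduction

This paper asks whether planarity helps when $k$ edges are to be added to a network to make its radius small.

A *metric graph* $G=(V,E,\ell)$ is a graph on $n$ vertices together with a metric $\ell$ on $V$. We write $|uv|$ for $\ell(u,v)$. This is the length of the edge $uv$, whether it belongs to $E$ or is added later. An added edge is called a *shortcut*. Shortest-path distance in $G$ is denoted by $d_G$. The *eccentricity* of a vertex $s$ is $\max_v d_G(s,v)$, and the *radius* is the smallest eccentricity. Gudmundsson, Sha and Yao [16] introduced the following problem.

- **PROBLEM:** Metric Bounded Cost Minimum Radius Edge Addition (metric BCMR)
- **INPUT:** A metric graph $G=(V,E,\ell)$ with rational lengths, and an integer $k$.
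- **GOAL:** Find a set $F$ of at most $k$ shortcuts for which $(V,E\cup F,\ell)$ has the smallest radius.

They solved the problem exactly on graphs of bounded treewidth and gave a 3-approximation for all graphs. Planar graphs, the usual model of a road network, lie between these two cases. We assume only that $(V,E)$ is planar. The metric is arbitrary, and the augmented graph need not be planar.

### Related results

Besides the two algorithms above, [16] contains a $(5/3-\varepsilon)$ hardness bound, obtained by a reduction in which the center is prescribed. The case of one shortcut has been studied on paths [17] and on trees [15]. For the corresponding diameter problem see [3, 11]. We know of no published ratio below 3 for metric BCMR on planar graphs.

The problem resembles $k$-center, for which farthest-first traversal has ratio 2 [13]. That ratio is optimal even on planar graphs, unless P = NP [20]. The difference is a loss of symmetry. A vertex near the center is reached by a short shortcut and can serve a large ball, while a vertex far from the center can serve very little. Metric BCMR is thus closer to *asymmetric* $k$-center. In general digraphs that problem has an $O(\log^* k)$-approximation [1, 19], and no constant ratio is possible unless P = NP [7].

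On planar graphs, Baker's shifting technique [2] leads to bicriteria schemes for $k$-center. These are due to Eisenstat, Klein and Mathieu [8], Fox-Epstein, Klein and Schild [10], and Filtser and Le [9], and they are the closest earlier work to ours. They cut the graph into overlapping bands, solve each band, and take the union of the solutions. The overlaps are paid for twice, so up to $(1+\varepsilon)k$ centers are used. Such a scheme by itself gives no guarantee when the budget is $k$.

### Our results

An *apex graph* is a graph that can be made planar by deleting one vertex. Planar graphs, and graphs of any fixed genus, exclude some apex graph as a minor. For every fixed $\varepsilon>0$ we prove the following.

1. Metric BCMR has a deterministic polynomial-time $(2+\varepsilon)$-approximation on graphs that exclude a fixed apex graph as a minor (Theorem 10).
2. For general metrics, a $(2-\varepsilon)$-approximation is NP-hard on connected planar graphs of maximum degree 4 (Theorem 11).
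3. On planar digraphs, directed metric BCMR and asymmetric $k$-center have $(2+\varepsilon)$-approximations that run in $n^{O(\varepsilon^{-1}\log n)}$ time (Theorem 15).

All three results concern the exact budget $k$. The algorithms follow from a gluing theorem (Theorem 6), which is our main technical contribution. It applies to any reflexive covering relation arranged in layers, provided that weighted covering can be solved on 14 consecutive layers. It finds a set that covers everything in *two* steps and is no larger than an optimal set covering everything in one step.

The idea is to sample the solutions of all bands with the same marginal probabilities. Joining neighboring solutions then has an expected cost only to the extent that the chosen vertices are themselves covered more than once. But such multiple coverage also allows chosen vertices to be merged inside the bands, and the merging pays for the joins.

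We leave open whether ratio exactly 2 is attainable, whether the first result extends to all proper minor-closed classes, and whether the third holds in polynomial time. Our lower bound does not apply to non-crossing straight-line graphs in the Euclidean plane.

### Paper organization

Section 2 turns the augmentation problem into a covering problem, and Section 3 proves the gluing theorem. Section 4 gives the algorithm for planar graphs and Section 5 the lower bound. Planar digraphs are treated in Section 6.

## 2 From shortcuts to covers

In this section $G$ may be directed. In that case shortcuts are arcs, $\ell$ satisfies the triangle inequality but need not be symmetric, and eccentricity is measured by distances *from* the center.

We try every vertex $s$ as the center. Put $w(p)=|sp|$, and for $S\subseteq V$ define
$$\operatorname{cost}(S)=\max_{v\in V}\ \min_{p\in S}\ \bigl(w(p)+d_G(p,v)\bigr).$$
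The next lemma is a reformulation of Lemma 1 in [16]. Appendix A gives a proof that includes the directed case.

▶ **Lemma 1.** *The smallest eccentricity of $s$ attainable with $k$ shortcuts equals the minimum of $\operatorname{cost}(S)$ over all sets $S\ni s$ with $|S|\le k+1$. Joining $s$ to the other vertices of such a set gives eccentricity at most $\operatorname{cost}(S)$.*

Let $K=k+1$ and let $O\ni s$ be an optimal set of size at most $K$. We may assume that its cost is finite. The only properties of $w$ that we use are
$$0\le w(v)\le w(u)+d_G(u,v)\qquad\text{for all }u,v\in V. \tag{1}$$

There are at most $n^2$ candidates for $R=\operatorname{cost}(O)$. We try them all, discard the runs that fail, and keep the best solution, so it suffices to analyze the correct one. The candidate 0 is replaced by a positive number smaller than a quarter of every positive candidate. We scale so that $R=1$. Then $\operatorname{cost}(O)\le1$, and (1) gives $w(v)\le 1$ for all $v$.

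Let $0<\varepsilon\le1$ and $\rho=1+\varepsilon$. We say that $p$ *covers* $v$, written $p\to v$, if
$$p=v,\qquad\text{or}\qquad v\ne s\ \text{ and }\ w(p)+d_G(p,v)\le\rho .$$
In both cases $w(p)+d_G(p,v)\le\rho$. Let $N^-(v)=\{p:p\to v\}$ and $N^+(p)=\{v:p\to v\}$, and extend $N^+$ to sets by taking unions. A set $A\subseteq V$ is a *cover* of $U$ if $U\subseteq N^+(A)$. A set $S$ is a *two-step cover* if $N^+(N^+(S))=V$.

A two-step cover contains $s$, since only $s$ covers $s$. Its cost is at most $2\rho$, because $p\to u\to v$ implies
$$w(p)+d_G(p,v)\le \bigl(w(p)+d_G(p,u)\bigr)+d_G(u,v)\le2\rho .$$
Our task is therefore to find a two-step cover of size at most $K$.

A *layering* is a map $\pi:V\to\mathbb Z$ such that $u\to v$ implies $|\pi(u)-\pi(v)|\le1$. The sets $\pi^{-1}(i)$ are the *layers*, and some of them may be empty. A *window* is a nonempty union of 14 consecutive layers, so there are at most $14n$ windows. For a function $f$ on $V$ we write $f(A)=\sum_{v\in A}f(v)$.

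▶ **Definition 2.** *A window oracle takes a window $U$ and prices $\beta:V\to\mathbb Q_{\ge0}$, and returns a cover $A$ of $U$ with $\beta(A)\le\beta(O)$.*

Two simplifications apply when we construct oracles. Since $s\in O$, an oracle may set the price of $s$ to zero, cover $U\setminus\{s\}$, and then add $s$. It may also treat the (weakly) connected components of $G$ separately.

## 3 Gluing covers within the budget

In this section $\to$ is an arbitrary reflexive relation on $V$. We assume a layering, and a window oracle with respect to some unknown set $O$ of size at most $K$.

### 3.1 Random covers with common marginals

We first convert the oracle into probability distributions. This use of the ellipsoid method is standard; see Carr and Vempala [5].

▶ **Lemma 3.** *In polynomial time, with polynomially many oracle calls, we can compute $y:V\to[0,1]$ with $y(V)<K+1$ and, for each window $U$, an explicit distribution $\mu_U$ on covers of $U$ such that*
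$$\Pr_{A\sim\mu_U}[v\in A]=y(v)\qquad\text{for every }v\in V .$$

**Proof.** Take non-negative variables $y(v)$ and $x_{U,A}$, where $A$ ranges over the covers of the window $U$, and consider the program
$$\min\ y(V)\quad\text{subject to}\quad \sum_A x_{U,A}=1\ \ \forall U,\qquad \sum_{A\ni v}x_{U,A}\le y(v)\ \ \forall U,v .$$
Its dual is
$$\max\ \sum_U\alpha_U\quad\text{subject to}\quad \alpha_U\le\beta_U(A)\ \ \forall U,A,\qquad \sum_U\beta_U(v)\le1\ \ \forall v,\qquad\beta\ge0 .$$
Add the constraint $\sum_U\alpha_U\ge K+1$ to the dual. We can then find a violated constraint for any point $(\alpha,\beta)$. First check all constraints other than $\alpha_U\le\beta_U(A)$. If they hold, call the oracle on each pair $(U,\beta_U)$. Its answers $A_U$ satisfy
$$\sum_U\beta_U(A_U)\le\sum_U\beta_U(O)\le|O|<\sum_U\alpha_U ,$$
so $\alpha_U>\beta_U(A_U)$ for some $U$.

The ellipsoid method [14] therefore finds, in polynomial time, polynomially many constraints that already make the system infeasible. Restrict both programs to the pairs $(U,A)$ in these constraints. Without the added constraint, the restricted dual is feasible and has optimum less than $K+1$. Solving the restricted primal gives distributions whose marginals are at most $y$, with $y(V)<K+1$.

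Lower each $y(v)$ to the largest marginal of $v$ in these distributions. Then, for each $U$ and $v$, add $v$ to covers that lack it until its marginal is exactly $y(v)$. Each such step splits at most one cover into two, and a superset of a cover is a cover. ◀

Every vertex $u$ lies in a window, and every cover of that window meets $N^-(u)$. Hence $y(N^-(u))\ge1$. Define
$$m(u)=\min\{2,\ y(N^-(u))\},\qquad \Delta=\sum_{u\in V}y(u)\,\bigl(m(u)-1\bigr).$$
The quantity $\Delta$ measures how much the sampled vertices are themselves covered more than once.

### 3.2 The algorithm

For $\tau\in\{0,\dots,23\}$ and $j\in\mathbb Z$, the $j$th *band* consists of the layers $\tau+12j,\dots,\tau+12j+11$. It is *red* if $j$ is even and *blue* otherwise. Empty bands are ignored. For a band $X$, let $X^{+i}$ be $X$ together with the $i$ adjacent layers on each side. Thus $X^{+1}$ is a window.

---

**Algorithm 1** Glue

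**Require:** The distributions $\mu_U$ of Lemma 3.

**Ensure:** A two-step cover $S$.

1. Choose $\tau\in\{0,\dots,23\}$ uniformly at random.
2. For each band $X$, independently draw $A_X$ from $\mu_{X^{+1}}$.
3. Set $P\leftarrow\bigcup_{X\text{ red}}(A_X\cap X)$.
4. For each blue band $X$:
   - Set $Q_X\leftarrow(A_X\cap X^{+2})\setminus N^+(P)$ and $T_X\leftarrow\emptyset$. Initially all vertices of $Q_X$ are unmarked.
   - While some $v\in V$ covers at least two unmarked vertices of $Q_X$, add the first such $v$ to $T_X$ and mark the vertices of $Q_X$ that it covers.
   - Add the unmarked vertices of $Q_X$ to $T_X$.
5. Return $S=P\cup\bigcup_{X\text{ blue}}T_X$.

---

Each set $N^-(v)$ lies within three consecutive layers, so it meets at most one band of each color. Moreover,
$$\text{if }N^-(v)\text{ meets a band }X,\text{ then }v\in X^{+1}\text{ and hence }A_X\cap N^-(v)\neq\emptyset. \tag{2}$$

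To see that $S$ is a two-step cover, consider any vertex $v$. If $N^-(v)$ lies inside a red band, then $P$ covers $v$ by (2). Otherwise $N^-(v)$ meets a blue band $X$, and some $u\in A_X$ covers $v$. This vertex $u$ lies in $X^{+2}$. Either $P$ covers $u$, or $u\in Q_X$ and $T_X$ covers $u$.

### 3.3 The size of the solution

The sets $X^{+2}$ of the blue bands are pairwise disjoint. Let $Q$ be the union of the sets $Q_X$, and let $Z\subseteq Q$ be the set of marked vertices. Every iteration of the while loop marks at least two new vertices, so
$$|S|\le|P|+|Q|-|Z|/2. \tag{3}$$
The first lemma bounds the cost of the joins.

▶ **Lemma 4.** $\mathbb E\bigl[|P|+|Q|\bigr]\le y(V)+\Delta/12$.

**Proof.** Each vertex lies in a red band with probability $1/2$, so $\mathbb E|P|=y(V)/2$.

Fix $\tau$ and a vertex $u$. Let $a$ and $b$ be the total $y$-values of the red and the blue vertices of $N^-(u)$, respectively. We claim that
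$$\Pr[u\notin N^+(P)\mid\tau]\le g_\tau(u):=\min\{1,b\}.$$
If $N^-(u)$ is entirely blue, then $b\ge1$ and the claim is trivial. Otherwise $N^-(u)$ meets a red band $X$, and by (2) the set $A_X$ contains a vertex of $N^-(u)$. If $P$ does not cover $u$, that vertex must be blue. By the union bound, $A_X$ contains a blue vertex of $N^-(u)$ with probability at most $b$. This proves the claim.

The vertex $u$ lies in $X^{+2}$ for at most one blue band $X$, and given $\tau$ the sample $A_X$ is independent of $P$. Hence
$$\Pr[u\in Q\mid\tau]\le y(u)\,g_\tau(u).$$

Now group the shifts into the 12 pairs $\{\tau,\tau+12\}$. The two shifts of a pair give the same bands with opposite colors, so
$$g_\tau(u)+g_{\tau+12}(u)=\min\{1,b\}+\min\{1,a\}\le m(u).$$
If $N^-(u)$ has only one color, this sum equals 1. It can have both colors only if a band boundary lies immediately before or after the layer of $u$, which happens for two of the 12 pairs. Therefore
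$$\mathbb E\,g_\tau(u)\le\frac{10+2m(u)}{24}=\frac12+\frac{m(u)-1}{12}.$$
Multiplying by $y(u)$ and summing gives $\mathbb E|Q|\le y(V)/2+\Delta/12$. ◀

The second lemma shows that merging recovers this cost.

▶ **Lemma 5.** $\mathbb E|Z|\ge\Delta/6$.

**Proof.** Define
$$\kappa(u)=\frac{m(u)}{y(N^-(u))}\in(0,1],\qquad \sigma(v)=\sum_{u\in N^+(v)}\kappa(u)\,y(u).$$
Exchanging the order of summation gives $\sum_v y(v)\sigma(v)=\sum_u y(u)m(u)$. Thus
$$\sum_{v\in V}y(v)\bigl(\sigma(v)-1\bigr)=\Delta. \tag{4}$$
The same exchange, together with $m(u)\le2$, gives
$$2|Z|\ge\sum_{u\in Z}m(u)=\sum_{v\in V}y(v)\,\kappa\bigl(Z\cap N^+(v)\bigr). \tag{5}$$

Call $v$ *deep* if it lies in one of the eight middle layers of a blue band $X$. In that case every $u\in N^+(v)$ has $N^-(u)\subseteq X$, so $P$ does not cover $u$. It follows that $Q_X\cap N^+(v)=A_X\cap N^+(v)$. When the while loop ends, at most one vertex of this set is unmarked. Since $\kappa\le1$,
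$$\kappa\bigl(Z\cap N^+(v)\bigr)\ge\kappa\bigl(A_X\cap N^+(v)\bigr)-1 .$$
Given $\tau$, the right-hand side has expectation $\sigma(v)-1$.

All terms in (5) are non-negative, so we may keep only those of the deep vertices. This yields
$$2\,\mathbb E\bigl[|Z|\bigm|\tau\bigr]\ge\sum_{v\text{ deep}}y(v)\bigl(\sigma(v)-1\bigr).$$
Every vertex is deep for exactly 8 of the 24 shifts. Averaging over $\tau$ and using (4) gives $2\,\mathbb E|Z|\ge\Delta/3$. ◀

By Lemmas 4 and 5, the right-hand side of (3) has expectation at most $y(V)<K+1$. For fixed $\tau$ it is a sum of one term per band. The term of a red band depends only on its own sample. The term of a blue band depends on its own sample and on those of its two neighbors.

Since the distributions have polynomial support, all conditional expectations can be computed in polynomial time. We choose the best $\tau$ and then fix the samples one at a time without increasing the expectation. The outcome has $|S|<K+1$, which proves the gluing theorem.

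▶ **Theorem 6.** *Suppose we are given a reflexive relation on $n$ elements, a layering, an integer $K$, and a window oracle with respect to some set of size at most $K$. Then a two-step cover of size at most $K$ can be computed deterministically in polynomial time, with polynomially many oracle calls.*

## 4 Metric BCMR on planar graphs

Let $G$ be undirected and exclude a fixed apex graph as a minor. It remains to supply a layering and a window oracle. We follow the approach of [8, 10], using the following embedding theorem of Chang et al. Its planar case is due to [10].

▶ **Theorem 7** ([6, Theorem 1.9]). *Let $G'$ be an edge-weighted graph of diameter $D$ that excludes a fixed apex graph as a minor, and let $\delta\in(0,1)$ be fixed. In polynomial time one can construct an edge-weighted graph $H$ of treewidth $2^{O(1/\delta)}$ and a map $f:V(G')\to V(H)$ such that, for all $u,v$,*
$$d_{G'}(u,v)\le d_H(f(u),f(v))\le d_{G'}(u,v)+\delta D .$$

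We also need a version with prices of the bounded-treewidth algorithm in [16]. It is proved in Appendix B.

▶ **Lemma 8.** *Let $H$ be a connected graph of bounded treewidth with positive edge lengths. Let $\emptyset\ne U\subseteq Y\subseteq V(H)$ and $w,\beta:Y\to\mathbb Q_{\ge0}$. Call $A\subseteq Y$ feasible if every $v\in U$ has some $p\in A$ with $w(p)+d_H(p,v)\le\rho$. If a feasible set exists, one that minimizes $\beta(A)$ can be found in polynomial time.*

Choose a root $r$ in each component of $G$, and put $\pi(v)=\lfloor d_G(r,v)/\rho\rfloor$ for the vertices of that component. Vertices at distance at most $\rho$ lie in equal or adjacent layers, so $\pi$ is a layering.

▶ **Lemma 9.** *For fixed $\varepsilon$, this layering has a polynomial-time window oracle.*

**Proof.** We work within one component that meets the window $U$. Let $Y$ consist of $U$ and one more layer on each side, 16 layers in all.

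Delete the layers after $Y$. If $r\notin Y$, the layers before $Y$ induce a connected subgraph. Contract it into $r$, and give every edge at the contracted vertex length $\rho$. The resulting graph $G'$ is a minor of $G$ and has three properties.

- **(a)** Its diameter is at most $34\rho\le68$. Indeed, a shortest path of $G$ from $v\in Y$ to $r$ has length less than $16\rho$ inside $Y$, so $d_{G'}(v,r)\le17\rho$.
- **(b)** Every path of $G$ that has length at most 1 and ends in $U$ lies inside $Y$, and is therefore a path of $G'$.
- **(c)** If $u,v\in Y$ and $d_{G'}(u,v)\le\rho$, then $d_G(u,v)\le d_{G'}(u,v)$. This holds because a path through the contracted vertex has length at least $2\rho$.

Apply Theorem 7 with $\delta=\varepsilon/136$. Attach each $v\in Y$ to $f(v)$ as a new leaf by an edge of length zero, and keep only the component that contains $Y$. Call this graph $H$, and lengthen each of its edges by $\varepsilon/(2|V(H)|)$. Now $H$ has bounded treewidth and positive edge lengths. By (a),
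$$d_{G'}(u,v)\le d_H(u,v)\le d_{G'}(u,v)+\varepsilon\qquad\text{for all }u,v\in Y .$$

By (b), the set $O\cap Y$ is feasible in the sense of Lemma 8. That lemma therefore returns a feasible set $A$ with $\beta(A)\le\beta(O\cap Y)$. If $w(p)+d_H(p,v)\le\rho$, then (c) gives $w(p)+d_G(p,v)\le\rho$. Hence $A$ covers $U\setminus\{s\}$. ◀

Theorem 6 and Lemma 9 give a two-step cover of size at most $k+1$. It contains $s$ and has cost at most $2+2\varepsilon$. We apply Lemma 1 and replace $\varepsilon$ by $\varepsilon/2$.

▶ **Theorem 10.** *For every fixed $\varepsilon>0$, metric BCMR has a deterministic polynomial-time $(2+\varepsilon)$-approximation algorithm on graphs that exclude a fixed apex graph as a minor. In particular, this holds for planar graphs.*

## 5 Approximation hardness

We reduce from Vertex Cover on planar graphs of maximum degree 3, which is NP-complete [12]. The center is not prescribed in the reduction.

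▶ **Theorem 11.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate metric BCMR within $2-\varepsilon$ on connected planar graphs of maximum degree 4, when the metric is arbitrary.*

**Proof.** Take two disjoint copies of a Vertex Cover instance and double its budget. This gives a planar graph $J$ and an integer $t$ such that the minimum vertex cover of $J$ has size either at most $t$ or at least $t+2$.

To build $G$, subdivide each edge $e$ of $J$ by a new vertex, also called $e$. Attach a path $u,a_u,b_u,c_u$ to every vertex $u$ of $J$. For a small rational $\eta>0$ define
$$h(u)=h(b_u)=\eta,\qquad h(a_u)=\tfrac12,\qquad h(c_u)=h(e)=1,$$
and let $|xx'|=h(x)+h(x')$ for $x\neq x'$. This is a metric. Finally, choose one vertex $c_u$ in each component and join the chosen vertices by a path, whose edges have length 2. The graph $G$ is connected and planar, and has maximum degree at most 4. Set $k=|V(J)|+t-1$.

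Suppose $J$ has a vertex cover $C$ of size at most $t$. Let $S=C\cup\{b_u:u\in V(J)\}$ and let $s$ be any $b_u$. Then $|S|\le k+1$, and $w(p)\le2\eta$ for all $p\in S$. Every vertex is within distance $1+2\eta$ of $S$ in $G$. By Lemma 1, radius at most $1+4\eta$ is attainable.

Conversely, suppose a radius less than 2 is attainable. By Lemma 1 there are a center $s$ and a set $S\ni s$ with $|S|\le k+1$ and $\operatorname{cost}(S)<2$. The vertices at distance less than 2 from $c_u$ in $G$ are $a_u$, $b_u$ and $c_u$. For an edge $e=uv$ of $J$, the vertices at distance less than 2 from $e$ are $e,u,v,a_u$ and $a_v$.

In both lists the $a$-vertices are at distance more than $3/2$. An $a$-vertex other than $s$ has $w>1/2$, so it cannot serve $c_u$ or $e$ at cost less than 2. If $s=a_u$ for some $u$, replace it in $S$ by $u$ and $b_u$.

We now have a set of size at most $|V(J)|+t+1$ that meets every pair $\{b_u,c_u\}$ and every triple $\{e,u,v\}$. The pairs are disjoint from each other and from the triples. Hence at most $t+1$ vertices meet all the triples. Replacing each $e$ among them by one of its ends gives a vertex cover of size at most $t+1$. By the choice of $J$ and $t$, there is also one of size at most $t$.

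It is therefore NP-hard to distinguish radius at most $1+4\eta$ from radius at least 2. Taking $\eta\le\varepsilon/8$ completes the proof. ◀

A minor-closed class either has bounded treewidth or contains all planar graphs [21]. Combining Theorems 10 and 11 with the exact algorithm of [16] gives a dichotomy.

▶ **Corollary 12.** *Assume $P\ne NP$, and let $\mathcal C$ be a minor-closed class that excludes some apex graph. If $\mathcal C$ has bounded treewidth, metric BCMR on $\mathcal C$ is solvable in polynomial time. Otherwise the infimum of the ratios attainable in polynomial time, for arbitrary metrics, is exactly 2.*

## 6 Metric BCMR on planar digraphs

Theorem 6 does not use symmetry, so it also applies to networks with one-way edges. Let $G$ be a digraph whose underlying graph is planar. We build the oracle from the tools of Thorup's distance oracle [22], namely alternating layers, root-path separators, and a few representatives for each directed path.

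Delete all arcs longer than $\rho$. This changes neither the relation $\to$ nor the cost of $O$. In each weakly connected component choose a root $r$ and put $B_0=\{r\}$. Write $B_{<i}=B_0\cup\dots\cup B_{i-1}$.

- For odd $i$, let $B_i$ consist of the vertices outside $B_{<i}$ that can be reached from $B_{<i}$ by a directed path of length at most $\rho$.
- For even $i>0$, let $B_i$ consist of the vertices outside $B_{<i}$ that can reach $B_{<i}$ by such a path.

Until the component is exhausted, any two consecutive steps add a vertex. The ends of a directed path of length at most $\rho$ have indices that differ by at most 2. Hence $\pi(v)=\lfloor i/2\rfloor$ for $v\in B_i$ defines a layering.

Connect each $B_i$ to $B_{<i}$ by a shortest-path forest in the appropriate direction. Ignoring directions, these forests form a spanning tree rooted at $r$. A path in this tree that ends at $r$ is a *root path*. Its intersection with each $B_i$ is empty or a directed path of length at most $\rho\le2$.

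We use the following separator theorem [18, 22]. Given a planar graph with a rooted spanning tree and non-negative vertex weights, one can find in polynomial time three root paths whose removal leaves only components of at most half the total weight.

▶ **Lemma 13.** *Let $\Pi$ be a directed path of length at most 2 and let $O'\subseteq V$. Put $c(x)=\min_{o\in O'}(w(o)+d_G(o,x))$. There is a set $L\subseteq O'$ of size at most $5/\varepsilon$ such that every $x\in\Pi$ with $c(x)\le1$ has some $o\in L$ with $w(o)+d_G(o,x)\le c(x)+\varepsilon$.*

**Proof.** Let $t(x)$ be the length of $\Pi$ up to $x$. For each integer $j$ with $-2\le j\varepsilon\le1+\varepsilon$, let $x_j$ be the first vertex of $\Pi$ with $c(x_j)-t(x_j)\le j\varepsilon$, if there is one. Put into $L$ a vertex $o_j\in O'$ that attains $c(x_j)$. There are at most $3/\varepsilon+2\le5/\varepsilon$ such indices.

Given $x$ with $c(x)\le1$, take $j=\lceil(c(x)-t(x))/\varepsilon\rceil$. Then $x_j$ exists and does not come after $x$. Thus
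$$w(o_j)+d_G(o_j,x)\le c(x_j)+t(x)-t(x_j)\le j\varepsilon+t(x)\le c(x)+\varepsilon .$$
◀

▶ **Lemma 14.** *This layering has a window oracle that runs in $n^{O(\varepsilon^{-1}\log n)}$ time.*

**Proof.** We work within one component. Let $Y_0$ consist of the window $U$ and one more layer on each side. It is a union of at most 32 sets $B_i$.

A subproblem consists of sets $U'\subseteq Y\subseteq Y_0$ with $s\notin U'$, together with prices $\beta$. Call it *good* if every $v\in U'$ has a *serving path*. This is a directed path inside $G[Y]$ from some $o\in O$ to $v$, of length at most $1-w(o)$. The initial subproblem has $Y=Y_0$ and $U'=U\setminus\{s\}$. It is good, because a directed path of length at most 1 that ends in $U$ lies inside $Y_0$.

The following procedure either fails or returns a cover of $U'$. If $U'=\emptyset$, it returns $\emptyset$. Otherwise it gives weight 1 to the vertices of $Y$ and weight 0 to all others, and finds a separator $\Sigma$ consisting of three root paths. The weak components $Y_1,Y_2,\dots$ of $G[Y\setminus\Sigma]$ have size at most $|Y|/2$.

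The procedure then tries every set $L\subseteq Y$ of size at most $480/\varepsilon$ that covers $U'\cap\Sigma$. For each such $L$ it sets the prices of $L$ to zero and recurses on every $Y_i$ with the set $(U'\cap Y_i)\setminus N^+(L)$. If no call fails, the union of $L$ and the answers is a candidate. The cheapest candidate is returned, and the procedure fails if there is none.

We show by induction on $|Y|$ that on a good subproblem it returns a cover of price at most $\beta(O\cap Y)$. The set $\Sigma\cap Y_0$ is a union of at most 96 directed paths of length at most 2. Apply Lemma 13 to each of them with $O'=O\cap Y$, and let $L$ be the union of the resulting sets. Then $|L|\le480/\varepsilon$.

If the serving path of $v\in U'$ meets $\Sigma$ at $x$, then $c(x)+d_G(x,v)\le1$, so $L$ covers $v$. In particular, $L$ is one of the sets tried. Every other serving path lies inside a single $Y_i$, so the recursive subproblems for $L$ are good. Its candidate has price at most
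$$\beta(L)+\sum_i\beta\bigl((O\cap Y_i)\setminus L\bigr)\le\beta(O\cap Y).$$

The recursion has depth $O(\log n)$ and branching factor $n^{O(1/\varepsilon)}$, which gives the running time. ◀

Asymmetric $k$-center on a digraph with non-negative arc lengths asks for a set $S$ of at most $k$ vertices minimizing $\max_{v\in V}\min_{p\in S}d_G(p,v)$. After adding an isolated vertex $s$, this is the problem of Section 2 with $w=0$, which satisfies (1). Theorem 6 and Lemma 14 therefore apply to both problems. As in Lemma 14, we omit factors polynomial in the bit length of the input.

▶ **Theorem 15.** *On digraphs whose underlying graph is planar, directed metric BCMR and asymmetric $k$-center have deterministic $(2+\varepsilon)$-approximation algorithms that run in $n^{O(\varepsilon^{-1}\log n)}$ time, for every $0<\varepsilon\le1$.*

## A Proof of Lemma 1

**Proof.** Given $S$, add the shortcut $(s,p)$ for each $p\in S\setminus\{s\}$, unless it is already an edge. This uses at most $k$ shortcuts, and every vertex is then within distance $\operatorname{cost}(S)$ of $s$.

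Conversely, suppose that at most $k$ shortcuts give $s$ a finite eccentricity $R$. Take a shortest-path tree of the augmented graph rooted at $s$. Let $S$ consist of $s$ and every vertex that is joined to its parent by a shortcut, so that $|S|\le k+1$.

For a vertex $v$, let $p$ be the last vertex of $S$ on the tree path from $s$ to $v$. The part of the path up to $p$ has length at least $|sp|$ by the triangle inequality. The rest uses only edges of $G$. Hence $w(p)+d_G(p,v)\le R$. ◀

## B Proof of Lemma 8

**Proof.** A *labeling* assigns to each $x\in V(H)$ a value
$$\lambda(x)\in\{w(p)+d_H(p,x):p\in Y\}.$$
A vertex $x$ is *supported* if it has a neighbor $x'$ such that $\lambda(x')$ plus the length of $x'x$ is at most $\lambda(x)$. A labeling is *valid* if both of the following hold.

- Every $v\in U$ has $\lambda(v)\le\rho$.
- Every unsupported vertex $x$ lies in $Y$ and has $w(x)\le\lambda(x)$.

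The price of a valid labeling is the total price of its unsupported vertices.

In a valid labeling, start at $v\in U$ and repeatedly move to a supporting neighbor. The labels strictly decrease, so the walk ends at an unsupported vertex $p$. This vertex satisfies $w(p)+d_H(p,v)\le\lambda(v)\le\rho$. The unsupported vertices therefore form a feasible set.

Conversely, for a feasible set $A$ put $\lambda(x)=\min_{p\in A}(w(p)+d_H(p,x))$. If some $p\neq x$ attains the minimum, then $x$ is supported by its predecessor on a shortest path from $p$. Otherwise $x\in A$ and $\lambda(x)=w(x)$. This labeling is valid and has price at most $\beta(A)$.

It thus suffices to find a cheapest valid labeling. Compute a nice tree decomposition of $H$ with bags of size at most $b=O(1)$, and with empty bags at the root and the leaves [4]. A state of a bag records, for each of its vertices, a label and a bit saying whether a supporting neighbor has been seen in the subtree. There are at most $(2|Y|)^b$ states. For each state we store the minimum price of the unsupported vertices already forgotten.

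- At an introduce node, choose the label of the new vertex and update the bits using its edges inside the bag.
- At a join node, combine states with equal labels, add their prices, and take the disjunction of their bits.
- At a forget node, all edges of the forgotten vertex have been examined. Check the two validity conditions for it, and charge its price if it is unsupported.

The value at the root is the minimum price, and a labeling that attains it is recovered by backtracking. The running time is polynomial. ◀
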